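# How Many Rounds Does Dimension Reduction with Code Matrices Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Ailon–Liberty transform reduces dimension from $d$ to $k$ by alternating $r$ random sign changes with Walsh–Hadamard transforms, the last of which is restricted to $k$ rows given by a dual BCH code. For $k\le d^{1/2-\delta}$, $O(1/\delta)$ rounds give the Johnson–Lindenstrauss property (JLP): each fixed vector is distorted by more than $\varepsilon<1/2$ with probability $O(e^{-\Omega(k\varepsilon^2)})$. We determine how far this construction can be improved by changing the code and the number of rounds. With the dual BCH code of length $k=2^a-1$, $a$ even, three rounds give the JLP exactly up to $k=\Theta(d^{2/5})$, and we find the threshold for every fixed $r$. With the best code, which is not explicit, we find the number of rounds up to a constant factor for all $k$ below a small multiple of $d$. For large $k\le\sqrt d/\log^2d$ it is exactly three. It is $\Theta(\log\log d/\log\log\log d)$ at $k=\Theta(\sqrt d)$, and $\Theta(k/\sqrt d)$ for $k\ge\sqrt d\log\log d$. The last two lower bounds also hold for randomly chosen codes.

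**Keywords** Johnson–Lindenstrauss transform · Lower bounds · Rademacher series · Dual BCH codes

## 1 Introduction

A Gaussian $k\times d$ matrix, suitably scaled, changes the length of a fixed unit vector by more than $\varepsilon$ with probability $O(e^{-\Omega(k\varepsilon^2)})$. Estimates of this type underlie the Johnson–Lindenstrauss lemma [1]. Following the fast transform of Ailon and Chazelle [2], Ailon and Liberty [3] proved the same estimate for

$$A_r=BD_rHD_{r-1}\cdots HD_1. \tag{1.1}$$

Here $H$ is the Walsh–Hadamard matrix, the $D_i$ are independent random sign matrices, and $B$ is a *code matrix*, made of $k$ rescaled rows of $H$. We call $r$ the number of *rounds*. Their $B$ comes from a dual BCH code, and they use $\lceil1/(2\delta)\rceil+1$ rounds for $k\le d^{1/2-\delta}$. They conjectured that running time $O(d\log d)$ remains possible for $k=d^{1-\delta}$.

Their analysis leaves three questions about (1.1). Must the number of rounds grow as $\delta\to0$? How much does the code contribute? Could another code carry the construction past $\sqrt d$?

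Later work on such products has mostly concerned other guarantees. Ailon and Rauhut [4] dispensed with the code for the restricted isometry property (RIP), for $k$ up to about $\sqrt d$. Krahmer and Ward [5] showed that one round with an RIP matrix works for all $k$, with a logarithmic loss in the dimension. Finite sets are embedded in optimal dimension with constant probability in [6], in time $O(d\log d)$ up to a similar square-root limit. Three rounds are a popular substitute for a random rotation [7], and Sun and Xu [8] proved Gaussian-width bounds for them, up to logarithmic factors. Yang [9] studied two rounds as a subspace embedding with fixed failure probability. For orthogonal products containing a random permutation, Chiclana [10] proved optimal dimension in a cube-root range, and gave an example limiting his general hypotheses to that range. These works do not determine when (1.1) has Gaussian tails.

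### 1.1 Our Results

Table 1 summarizes the case of a fixed number of rounds. The range proved in [3] is attained by every code, including plain truncation. The dual BCH code does better, but it too needs $\Omega(1/\delta)$ rounds. With a good code, three rounds suffice for every $\delta>0$. For large $k\le\sqrt d$, no fixed code works with two.

**Table 1** The exponent $\alpha$ for which $r$ rounds give the Euclidean JLP up to $k=d^\alpha$. The middle rows are tight up to constant factors in $k$. The last row is tight up to powers of $\log d$.

| | $r\le2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r=7$ |
|---|---|---|---|---|---|---|
| Guarantee in [3] | 0 | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 |
| Worst code (truncation) | 0 | 1/3 | 1/3 | 2/5 | 2/5 | 3/7 |
| Dual BCH, $k=2^a-1$, $a$ even | 0 | 2/5 | 2/5 | 4/9 | 4/9 | 6/13 |
| Best code | 0 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

Our main result lets $r$ grow. For $k$ below a small multiple of $d$, the least number of rounds over all codes has order

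$$1+\frac k{\sqrt d}+\frac{\log\log d}{\log\big(2+(\sqrt d/k)\log\log d\big)} .$$

Thus, for $\delta<1/2$, reaching $k=d^{1-\delta}$ with (1.1) takes $\Theta(d^{1/2-\delta})$ rounds, whichever code is used.

The term $k/\sqrt d$ needs an explanation. It is easy to trap a vector on about $\sqrt d$ coordinates for $r$ rounds, with probability $2^{-O(r\sqrt d)}$. This alone does not defeat a good code, which preserves all such vectors when $k\ge d^{1/2+\delta}$. We release the vector in the last two rounds, using a bent function, onto a subspace where the code fails.

A note on scope: our lower bounds concern the family (1.1) and the single-vector tail bound required in [3]. They do not exclude other fast transforms. Nor do they exclude that (1.1) embeds a given finite set with constant probability in fewer rounds.

Several ingredients have precedents. Subspace indicators are familiar hard inputs for subsampled Hadamard matrices [11, 12]. Section 5 builds on the Rademacher series method of [3] and the net argument of [4]. The repeated clipping in Sect. 7 is modeled on the algorithm of Lyubarskii and Vershynin [13] for Kashin representations.

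## 2 Preliminaries

Let $d=2^n\ge16$, index coordinates by $\mathbb F_2^n$, and let $H(s,t)=d^{-1/2}(-1)^{\langle s,t\rangle}$. For a subspace $V\subseteq\mathbb F_2^n$ put $h_V=|V|^{-1/2}\mathbf 1_V$, so that $Hh_V=h_{V^\perp}$. We write $x\circ y$ for the coordinatewise product, $\|M\|$ for the Euclidean operator norm, and $[X]_p=(E|X|^p)^{1/p}$. Logarithms without a base are natural, and $C,c$ denote global positive constants. Throughout,

$$\theta=k/\sqrt d,\qquad j=\lfloor(r-1)/2\rfloor .$$

**Definition 2.1** A *code* is a set $S\subseteq\mathbb F_2^n$ of size $k$. Its *code matrix* $B$ consists of the rows of $\sqrt{d/k}\,H$ indexed by $S$.

The columns of $B$ are unit vectors, and $BB^T=(d/k)I$. Two codes have names.

- *Truncation*: $S$ is a subspace, for example the first $k$ indices when $k$ is a power of two.
- The *dual BCH code*: $k=2^a-1$ with $2a\le n$, and $S=\{(t,t^3,0):0\ne t\in GF(2^a)\}$, where $GF(2^a)$ is identified linearly with $\mathbb F_2^a$. Then $B$ consists of $d/4^a$ copies of the dual BCH matrix of designed distance 5, as in [3].

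**Definition 2.2** ([3]) A random $k\times d$ matrix $A$ has the *Euclidean JLP* with constants $c_1,c_2>0$ if, for all unit $x$ and $0\le\varepsilon<1/2$,

$$\Pr\big[\,|\|Ax\|_2-1|>\varepsilon\,\big]\le c_1e^{-c_2k\varepsilon^2}.$$

The *Manhattan JLP* is the same condition with $\sqrt{\pi/(2k)}\,\|Ax\|_1$ in place of $\|Ax\|_2$.

Adding a round to (1.1) preserves either property, as one sees by conditioning on $D_1$. For a unit input $x$ we put $x_0=x$ and $x_i=HD_ix_{i-1}$.

### 2.1 Statement of Our Theorems

**Theorem 2.1** *Fix $r\ge3$ and let $k\le\sqrt d$. Below, the JLP constants obtained depend only on $r$, and the constants in $O(\cdot)$ depend only on $r,c_1,c_2$.*

(a) *With the dual BCH code, $A_r$ has both JLPs if $k\le d^{2j/(4j+1)}$. Conversely, the Euclidean JLP forces $k=O(d^{2j/(4j+1)})$ if $a$ is even, and $k=O(d^{4j/(8j+1)})$ for every $a$.*

(b) *With any code, $A_r$ has both JLPs if $k\le d^{j/(2j+1)}$. With truncation, the Euclidean JLP forces $k=O(d^{j/(2j+1)})$.*

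(c) *If $k\le\sqrt d/\log^2d$, there is a code for which $A_3$ has both JLPs. With any code, the Euclidean JLP for $A_r$ forces $k=O(\sqrt d/(\log d)^{1/(2j)})$, and for $A_1$ or $A_2$ it forces $k=O(1)$.*

For $L\ge1$ define

$$R(L)=1+\theta+\frac L{\log(2+L/\theta)} .$$

This function is increasing, and $R(tL)\le tR(L)$ for $t\ge1$.

**Theorem 2.2** (a) *Let $k\le d$. If $r\ge CR(\log\log d)$, then for some code $A_r$ has the Euclidean JLP with global constants. If $r\ge CR(\log d)$, this holds for every code. When $k\le\sqrt d$, both statements also hold for the Manhattan JLP.*

(b) *For all $c_1,c_2$ there is $\eta>0$ such that the following holds for $k\le\eta d$. If $A_r$ has the Euclidean JLP with constants $c_1,c_2$, then $r\ge\eta R(\log\log d)$, even if the code is drawn from an arbitrary distribution independently of the signs. For the dual BCH code and for truncation, $r\ge\eta R(\log d)$.*

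## 3 Tools from Banach Spaces

Let $\xi$ be a vector of independent uniform signs. We use the following standard results, for $p\ge1$.

**Theorem 3.1** (Talagrand; see [14]) *If $F:\mathbf R^d\to\mathbf R$ is convex and $\sigma$-Lipschitz, then*

$$\Pr[|F(\xi)-EF(\xi)|>t]\le Ce^{-ct^2/\sigma^2},\qquad [F(\xi)-EF(\xi)]_p\le C\sqrt p\,\sigma .$$

*The same bounds hold for a standard Gaussian vector.*

For linear $F$ this is Khintchine's inequality. It implies that

$$\big[\|HDx\|_\infty\big]_p\le C\sqrt{(p+\log d)/d}\;\|x\|_2. \tag{3.1}$$

**Theorem 3.2** (Decoupling; [14, Sect. 6.1]) *If $\xi'$ is an independent copy of $\xi$, then for every matrix $G$,*

$$\Big[\sum_{s\ne t}G_{st}\xi_s\xi_t\Big]_p\le4\Big[\sum_{s,t}G_{st}\xi_s\xi'_t\Big]_p .$$

**Theorem 3.3** (Mean central limit theorem; see [15]) *For a unit vector $y$, $\big|E|\langle\xi,y\rangle|-\sqrt{2/\pi}\big|\le C\|y\|_3^3$.*

As in [3], the last round is governed by the *deviation*

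$$\sigma(y)=\|B\operatorname{diag}(y)\|=\sup_{\|v\|_2=1}\|(B^Tv)\circ y\|_2 .$$

The unit sphere of $\mathbf R^k$ has a $1/2$-net with at most $5^k$ points. Hence every random vector $y$ satisfies

$$[\sigma(y)]_k\le10\sup_{\|v\|_2=1}\big[\|(B^Tv)\circ y\|_2\big]_k. \tag{3.2}$$

**Lemma 3.1** *Suppose that for every unit $x$, $\sigma(x_{r-1})=O(k^{-1/2})$ with probability $1-O(2^{-k})$. Then $A_r$ has both JLPs.*

*Proof* Condition on $y=x_{r-1}$. Since $B$ has unit columns, $\|y\|_\infty\le\sigma(y)\le1$. Both estimators in Definition 2.2 are convex $O(\sigma(y))$-Lipschitz functions of the signs of $D_r$. The Euclidean one has second moment 1 and variance $O(\sigma(y)^2)$, so its mean is $1+O(\sigma(y))$. The Manhattan one has mean $\sqrt{\pi/2}\,E|\langle\xi,y\rangle|=1+O(\sigma(y))$, by Theorem 3.3 and $\|y\|_3^3\le\|y\|_\infty$. Now apply Theorem 3.1. A bias of $O(k^{-1/2})$ only affects the constants. □

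## 4 Tools from Error Correcting Codes

We attach two parameters to a code. Upper bounds will depend on

$$\lambda=\max_{|T|=k}\|B_T\|^2,$$

where $B_T$ is the submatrix with columns in $T$. Clearly $1\le\lambda\le\min\{k,d/k\}$. Lower bounds will depend on $\nu(w)$, the largest number of points of $S$ in an affine subspace of size $w$, where $w$ is a power of two.

**Lemma 4.1** *The dual BCH code has $\lambda\le d/k^2+C\sqrt k$. For every $k\le d$, some code has $\lambda\le C\log^4d$.*

*Proof* The dual BCH columns have entries $k^{-1/2}(-1)^{\operatorname{Tr}(\alpha t+\beta t^3)}$, and each pair $(\alpha,\beta)$ occurs $d/4^a\le d/k^2$ times. The Carlitz–Uchiyama bound [16] gives

$$\Big|\sum_{t\in GF(2^a)}(-1)^{\operatorname{Tr}(\alpha t+\beta t^3)}\Big|\le2^{a/2+1}\qquad\text{for }(\alpha,\beta)\ne(0,0).$$

So columns belonging to different pairs have inner product $O(k^{-1/2})$. The first claim follows by bounding the absolute row sums of $B_T^TB_T$.

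For the second claim we may assume $C\log^4d\le k\le d/2$. Keep each row of $H$ independently with probability $2k/d$. By Rudelson and Vershynin [17], with probability at least $0.9$ every submatrix formed by the kept rows and at most $ck/\log^4d$ columns has squared norm at most $4k/d$. With probability at least $1/2$, at least $k$ rows are kept. Fix an outcome with both properties and let $S$ be any $k$ kept rows. A set $T$ of size $k$ splits into $O(\log^4d)$ sets $T_i$ of the above size, and $\|B_T\|^2\le\sum_i\|B_{T_i}\|^2=O(\log^4d)$. □

**Lemma 4.2** *Let $w\le k$. Every code has $\nu(w)\ge\log_2w$, and truncation has $\nu(w)=w$. The dual BCH code has $\nu(w)\ge w^{1/4}/4$, and $\nu(w)\ge w/(3\sqrt k)$ if $a$ is even.*

*Proof* Any $\log_2w$ points lie in a subspace of size $w$. The claim for truncation is clear.

Write $GF(2^a)=\mathbb F_2[\zeta]$, and let $U_m$ be the span of $1,\zeta,\dots,\zeta^{m-1}$. If $t\in U_m$ then $t^3\in U_{3m}$. For $m=\lfloor\frac14\log_2w\rfloor$, the subspace $U_m\times U_{3m}\times0$ has size at most $w$ and contains $2^m-1$ points of $S$. Hence $\nu(w)\ge\max\{1,2^m-1\}\ge w^{1/4}/4$.

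If $a$ is even, the subspace $GF(2^{a/2})^2\times0$ has size $2^a$ and contains $2^{a/2}-1$ points of $S$. Partition it into affine subspaces of size $w$ and take the fullest one. □

## 5 Reducing with a Bounded Number of Rounds

### 5.1 Controlling the Largest Coordinates

Let $N_s(y)$ be the Euclidean norm of the $s$ coordinates of $y$ that are largest in absolute value. These norms replace the $\ell_4$ norm of [3]. By rearrangement,

$$\|h\|_\infty\le\alpha\ \text{ and }\ \|h\|_2\le\alpha\sqrt s\quad\Longrightarrow\quad\|y\circ h\|_2\le\alpha N_s(y). \tag{5.1}$$

For a power of two $s\le d$, put $M_i(s)=[N_s(x_i)]_k$ and $b(s)=\sqrt{(s+k)\log d/d}$.

**Lemma 5.1** *Let $r\ge3$, and assume $\theta\le1$ or $r=3$. Then, for some $C_r$ depending only on $r$,*

$$M_{r-2}(s)\le C_r\Big(b(s)+\theta^{j-1}\min\big\{1,\sqrt{ks/d}\big\}\Big).$$

*Proof* As a function of the signs, $N_s(HDy)$ is convex. Its Lipschitz constant is $\sup\|y\circ Hv\|_2$, taken over $s$-sparse unit vectors $v$. Such $v$ satisfy $\|Hv\|_\infty\le\sqrt{s/d}$ and $\|Hv\|_2=1$, so by (5.1) the constant is at most $\sqrt{s/d}\,N_{d/s}(y)$. We bound the mean using $N_s\le\sqrt s\,\|\cdot\|_\infty$ and (3.1). Theorem 3.1 then gives

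$$M_{i+1}(s)\le C\sqrt{s/d}\,\big(\sqrt{\log d}+\sqrt k\,M_i(d/s)\big). \tag{5.2}$$

Two applications of (5.2) yield

$$M_{i+2}(s)\le Cb(s)+C\theta M_i(s).$$

Also $M_i\le1$ always, so (5.2) gives $M_i(s)\le Cb(s)+C\min\{1,\sqrt{ks/d}\}$ for $i\ge1$. Start from $i=r-2j\ge1$ and use the two-step inequality $j-1$ times. □

### 5.2 Bounding the Deviation

**Lemma 5.2** *Under the assumptions of Lemma 5.1,*

$$[\sigma(x_{r-1})]_k\le C_rk^{-1/2}\big(1+\theta\sqrt{\log d}+\theta^j\sqrt\lambda\big).$$

*Proof* Round $\lambda$ up to a power of two, so that $\lambda\le2\min\{k,d/k\}$. Fix a unit vector $v$ and let $f=B^Tv$. Then

$$\|f\|_\infty\le1,\qquad\|f\|_2^2=d/k,\qquad N_k(f)^2\le\lambda .$$

Condition on $z=x_{r-2}$. The function $\|f\circ HDz\|_2$ of the signs is convex and has second moment $1/k$. Its Lipschitz constant is $\sup_{\|u\|_2=1}\|z\circ H(f\circ u)\|_2$.

Write $f=f'+f''$, where $f'$ holds the $k$ largest coordinates. Then $\|f'\|_2\le\sqrt\lambda$ and $\|f''\|_\infty\le\sqrt{\lambda/k}$. For unit $u$, Cauchy–Schwarz and $\|Hw\|_\infty\le d^{-1/2}\|w\|_1$ give

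$$\|H(f'\circ u)\|_\infty\le\sqrt{\lambda/d},\qquad\|H(f'\circ u)\|_2\le1,$$

$$\|H(f''\circ u)\|_\infty\le k^{-1/2},\qquad\|H(f''\circ u)\|_2\le\sqrt{\lambda/k}.$$

By (5.1), the Lipschitz constant is at most $\sqrt{\lambda/d}\,N_{d/\lambda}(z)+k^{-1/2}N_\lambda(z)$. Theorem 3.1 and (3.2) now give

$$\sqrt k\,[\sigma(x_{r-1})]_k\le C\Big(1+\theta\sqrt\lambda\,M_{r-2}(d/\lambda)+\sqrt k\,M_{r-2}(\lambda)\Big).$$

Since $k\le2d/\lambda$, we have $b(d/\lambda)\le C\sqrt{(\log d)/\lambda}$. Since $\lambda\le2k$, we have $b(\lambda)\le C\sqrt{k\log d/d}$. Lemma 5.1 therefore bounds each of the last two terms by $C_r(\theta\sqrt{\log d}+\theta^j\sqrt\lambda)$. □

Markov's inequality and Lemma 3.1 give the following criterion.

**Corollary 5.1** *For fixed $r\ge3$ and $k\le\sqrt d$, $A_r$ has both JLPs whenever $k^2\log d=O(d)$ and $\lambda(k^2/d)^j=O(1)$.*

Substituting $\lambda\le d/k^2+C\sqrt k$, $\lambda\le k$ and $\lambda\le C\log^4d$ proves the positive statements in parts (a), (b) and (c) of Theorem 2.1, respectively.

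## 6 Lower Bounds

### 6.1 Steering Mass Between a Subspace and Its Dual

We move mass back and forth between a small subspace $W$ and its large dual. On $W$ we can afford to prescribe all the signs. On $W^\perp$ we only bias them.

**Lemma 6.1** *Let $w\le\sqrt d/2$ be a power of two. For every code and every $r\ge1$, some $x$ of the form $h_V$ satisfies*

$$\Pr\Big[\|A_rx\|_2^2\ge\nu(w)\,\frac wk\Big(\frac{w^2}d\Big)^j\Big]\ge e^{-6rw}.$$

*Proof* Translating $S$ amounts to multiplying $D_r$ by a character, which does not change its law. So we may assume that a linear subspace $W$ of size $w$ contains $\nu(w)$ points of $S$. Let $v\in\mathbf R^S$ be the normalized indicator of these points.

Put $V_i=W^\perp$ if $r-i$ is even, and $V_i=W$ otherwise. The first case occurs for $j+1$ indices $1\le i\le r$. Let $x=h_{V_1}$ and $Z=\langle v,A_rx\rangle$.

Define a product measure $Q$ on the signs as follows. The signs of $D_i$ on $V_i$ have mean $\beta_i$, where $\beta_i=1$ if $V_i=W$ and $\beta_i=w/\sqrt d$ otherwise. All other signs are uniform. In both cases $\beta_i^2|V_i|=w$. By independence,

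$$E_Q[HD_r\cdots HD_1x]=(w/\sqrt d)^{j+1}h_W .$$

So $\mu=E_QZ$ is positive, and

$$\mu^2=\frac dk\cdot\frac{\nu(w)}w\Big(\frac{w^2}d\Big)^{j+1}=\nu(w)\,\frac wk\Big(\frac{w^2}d\Big)^j .$$

We claim that $Q[Z\ge\mu]\ge12^{-r}$. Consider the martingale $E_Q[Z\mid D_1,\dots,D_i]$. Given the past, its increment $X$ is a linear combination of independent centered signs. Signs of mean 1 contribute nothing. A sign of mean $\beta\le1/2$ has kurtosis $(1+3\beta^2)/(1-\beta^2)\le3$. Hence $EX^4\le3(EX^2)^2$, and Hölder's inequality gives $(E|X|)^2\ge EX^2/3$. Since $E\max\{X,0\}=E|X|/2$, Cauchy–Schwarz shows that $X\ge0$ with conditional probability at least $1/12$. The claim follows.

The density of $Q$ with respect to the uniform measure has second moment $\prod_i(1+\beta_i^2)^{|V_i|}\le e^{rw}$. By Cauchy–Schwarz again,

$$\Pr[Z\ge\mu]\ge144^{-r}e^{-rw}\ge e^{-6rw}.\qquad\square$$

### 6.2 An Obstruction for Every Code Above $\sqrt d$

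**Lemma 6.2** *Let $2\sqrt d\le k\le d/16$ and $\ell=\lfloor\log_2(d/k)\rfloor$. For every code and every $r\ge1$, some $x$ of the form $h_V$ satisfies*

$$\Pr\big[\|A_rx\|_2^2\ge2\big]\ge2^{-2r\sqrt d-4k/\ell}.$$

*Proof* Let $s$ be the least power of two with $s\ge\max\{2k/\ell,\sqrt d\}$. Then $s\le\max\{4k/\ell,2\sqrt d\}\le k$, so $d/s\ge2^\ell$. Choose a subspace $U$ of size $d/s$ containing $\ell$ points of $S$, and let $T=U^\perp$. Then

$$\|Bh_T\|_2^2=\frac dk\cdot\frac{|S\cap U|}{|U|}\ge\frac{\ell s}k\ge2 .$$

It suffices to arrange $D_rx_{r-1}=h_T$ by prescribing at most $2(r-1)\sqrt d+s$ signs. For $r=1$ take $x=h_T$.

Let $r\ge2$. Choose a subspace $V'\subseteq T$ of dimension $\lceil n/2\rceil$ or $\lceil n/2\rceil-1$, with even codimension in $T$. Let $V=V'^\perp$. Then $U\subseteq V$, the quotient $V/U$ has even dimension, and $|V|,|V'|\le2\sqrt d$.

Identify $V/U$ with $\mathbb F_2^m\times\mathbb F_2^m$. Let $\phi$ be the bent function $(t,t')\mapsto(-1)^{\langle t,t'\rangle}$, lifted to $V$. Its character sums over $V/U$ all have modulus $|V/U|^{1/2}$. Hence $H(\phi\circ h_V)$ vanishes outside $T$, and on $T$ it has modulus

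$$d^{-1/2}|V|^{-1/2}\,|U|\,|V/U|^{1/2}=s^{-1/2}.$$

Take $x=h_V$ if $r$ is even and $x=h_{V'}$ if $r$ is odd. In each of the first $r-2$ rounds, prescribe $+1$ on the support of the current vector. This gives $x_{r-2}=h_V$. Next prescribe $D_{r-1}=\phi$ on $V$. Finally, prescribe the $s$ signs of $D_r$ on $T$ to agree with those of $x_{r-1}$. □

### 6.3 Counting the Rounds

**Corollary 6.1** *For all $c_1,c_2$ there is $\eta\in(0,1)$ with the following property. Suppose that $k\le\eta d$ and that $A_r$ has the Euclidean JLP with constants $c_1,c_2$. Then*

$$r\ge2\eta\theta. \tag{6.1}$$

*If also $k\ge r/\eta$, and $w$ is the largest power of two not exceeding $\eta k/r$, then*

$$\nu(w)\,(w^2/d)^j\le4r/\eta. \tag{6.2}$$

*For a random code independent of the signs, (6.1) remains true. So does (6.2), with $\log_2w$ in place of $\nu(w)$, provided that also $k\ge n^2/\eta$.*

*Proof* Taking $\varepsilon=0.4$ gives $\Pr[\|A_rx\|_2^2\ge2]\le c_1e^{-c_3k}$ with $c_3=0.16c_2$. There are at most $2^{n^2}$ subspaces $V$. So, by averaging, Lemmas 6.1 and 6.2 apply to random codes with a loss of $2^{-n^2}$ in the probability, and with $\nu(w)$ replaced by its lower bound $\log_2w$.

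For (6.1) we may assume $k\ge2\sqrt d$. If $\eta$ is small, then $4/\ell\le c_3/2$, and Lemma 6.2 gives

$$c_3k/2\le2r\sqrt d+n^2+\log c_1=O(r\sqrt d).$$

This is (6.1), after decreasing $\eta$. In particular $w\le\sqrt d/2$.

For small $\eta$ and $k\ge1/\eta$ we have $e^{-7\eta k}>c_1e^{-c_3k}$. The event in Lemma 6.1 has probability at least $e^{-7\eta k}$, including the loss for a random code. Its threshold must therefore be less than 2. Since $k/w\le2r/\eta$, this gives (6.2). □

*Proof of the converses in Theorem 2.1* Here $r$ is fixed and we may assume that $k$ is large. Then $w=\Theta(k)$, and (6.2) reads $\nu(w)(k^2/d)^j=O(1)$. By Lemma 4.2, $\nu(w)$ is:

- $\Omega(\sqrt k)$ for the dual BCH code with $a$ even;
- $\Omega(k^{1/4})$ for every dual BCH code;
- $\Omega(k)$ for truncation;
- $\Omega(\log k)$ for every code.

Solving for $k$ gives the stated bounds. For $r\le2$ we have $j=0$, so $\log k=O(1)$. □

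*Proof of Theorem 2.2(b)* We may assume that $d$ is large. Let $L=\log d$ for the two named codes, and $L=\log\log d$ in general. By (6.1), it remains to show that

$$r=\Omega\big(L/\log(2+L/\theta)\big).$$

This is immediate if $r\ge L$ or $\theta\le e^{-L/6}$. Otherwise $k\ge d^{1/3}$ and $w\ge d^{1/4}$, so Lemma 4.2 bounds $\nu(w)$ below by $e^{\Omega(L)}$. Since $r<L$, (6.2) gives $(\sqrt d/w)^{2j}\ge e^{\Omega(L)}$. Now $2\le\sqrt d/w\le2L/(\eta\theta)$ and $2j\le r$. Hence $r\log(2L/(\eta\theta))=\Omega(L)$, as required. The theorem follows on decreasing $\eta$. □

## 7 Reducing with a Growing Number of Rounds

Put $L=\log(\lambda\log d)$, so that $1\le L\le2\log d$. We show that $O(R(L))$ rounds suffice. Together with Lemma 4.1, this proves Theorem 2.2(a). We may assume that $d$ is large. By Theorem 2.1(b) with $r=3$, we may also assume $k\ge d^{1/3}$.

We repeatedly remove a flat piece from the vector, until the remainder is short enough for Lemma 5.2. The removal takes place only in the analysis.

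### 7.1 Removing Flat Pieces

Let $\varphi_t(y)$ be the Euclidean distance from $y$ to the cube $[-t/\sqrt d,t/\sqrt d]^d$. This function is convex and 1-Lipschitz.

**Lemma 7.1** *There is a global $C_0\ge1$ such that, for $q\ge\log d$, $t>0$ and $\|z\|_2=\rho$,*

$$2\big[\varphi_t(HD'HDz)\big]_q\le C_0\,\rho\Big(\rho/t+\sqrt{q/\sqrt d}\Big).$$

*Proof* By scaling, assume $\rho=1$. Write $HDz=y'+y''$, where $y''$ holds the coordinates of modulus above $d^{-1/4}$. There are at most $\sqrt d$ of them, so (3.1) gives $[\|y''\|_2]_q\le C\sqrt q\,d^{-1/4}$.

Given $D$, the function $\varphi_t(HD'y')$ is convex and $d^{-1/4}$-Lipschitz in the signs of $D'$. Its second moment is at most $(d/t^2)E\|HD'y'\|_4^4\le3/t^2$. Apply Theorem 3.1 and $\varphi_t(HD'HDz)\le\varphi_t(HD'y')+\|y''\|_2$. □

**Lemma 7.2** *Let $u$ be fixed, and let $Y=HD_i\cdots HD_1u$ with $i\ge2$. For every nonnegative convex 1-Lipschitz $F$ and every $p\ge1$,*

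$$[F(Y)]_p\le\sup_{\|w\|_2=\|u\|_2}EF(HDw)+C\sqrt p\,\|u\|_\infty .$$

*Proof* Write $Y=HD_iUD_1u$ and condition on the orthogonal matrix $U$. As a function of the signs of $D_1$, $F(Y)$ is convex and $\|u\|_\infty$-Lipschitz.

Its average $G$ over $D_1$ is a convex function of the diagonal of $D_i$. Changing that diagonal by a vector $\delta$ changes $G$ by at most

$$E\|\delta\circ UD_1u\|_2\le\|\delta\|_2\|u\|_\infty,$$

because each coordinate of $UD_1u$ has second moment at most $\|u\|_\infty^2$. Apply Theorem 3.1 to $F(Y)-G$ and to $G-EG$. Finally, $EG$ is at most the stated supremum, as one sees by averaging over $D_i$ first. □

Let $C_1$ be a large constant, and set

$$m=\lceil C_1R(L)\rceil,\qquad q=k/m,\qquad\tau=q/\sqrt d=\theta/m,\qquad K=8C_0\max\{1,1/\theta\}.$$

Since $m=O(\theta+\log d)$ and $k\ge d^{1/3}$, we have $q\ge\log d$. With $s=L/\theta$, we also have

$$1/\tau\ge C_1\big(1+s/\log(2+s)\big)\ge cC_1\sqrt{2+s},\qquad e^{L/m}\le(2+s)^{1/C_1}.$$

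Thus, for large $C_1$,

$$144C_0^2\tau\le e^{-L/m}. \tag{7.1}$$

We use $r=4m+3$ rounds.

**Lemma 7.3** *There is a decomposition $x_{r-1}=g+z$, independent of $D_r$, with $\|g\|_2\le2$ and $\|z\|_2\le1$, such that:*

(i) *$\sigma(z)\le Ck^{-1/2}$ with probability at least $1-3\cdot2^{-k}$;*

(ii) *$[\langle v,g\rangle]_p\le CK\sqrt{p/d}\,\|v\|_2$ for all $v$ and $p\ge1$;*

(iii) *$[F(g)]_p\le\sup_{\|w\|_2\le4}EF(HDw)+CK\sqrt{p/d}$ for all $F,p$ as in Lemma 7.2.*

*Proof* Group the first $4m$ rounds into $2m$ pairs. Start with $z_0=x$, and write $\rho_i=\|z_i\|_2$. At step $i$, let $y$ be the image of $z_{i-1}$ under the $i$th pair, and put $t=K\sqrt{\rho_{i-1}}$. If $\varphi_t(y)\le\rho_{i-1}/2$, *remove* the point $u$ of the cube nearest to $y$, and set $z_i=y-u$. Otherwise set $z_i=y$.

In both cases $\rho_i\le\min\{\rho_{i-1},2\varphi_t(y)\}$. By Lemma 7.1, conditionally on the past,

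$$[\rho_i]_q\le C_0\big(\sqrt{\rho_{i-1}}/K+\sqrt\tau\big)\rho_{i-1}. \tag{7.2}$$

The factor multiplying $\rho_{i-1}$ is at most $1/4$. By Markov's inequality, $\rho_m\le2^{-m}$ except with probability $2^{-qm}=2^{-k}$.

On this event, every later step has

$$\sqrt{\rho_{i-1}}/K\le2^{-m/2}\theta=2^{-m/2}m\tau\le2\sqrt\tau .$$

The factor in (7.2) is then at most $3C_0\sqrt\tau$. Outside a further event of probability $2^{-k}$, Markov's inequality and (7.1) give

$$\rho_{2m}\le(6C_0\sqrt\tau)^m\le2^{-m}e^{-L/2}.$$

Let $z$ be the image of $z_{2m}$ under the next two rounds. Since $\theta\le m$, we have $1+\theta\sqrt{\log d}+\theta\sqrt\lambda\le3me^{L/2}$. So the three-round case of Lemma 5.2 and Markov's inequality prove (i).

Let $u_0,u_1,\dots$ be the removed pieces in order, followed by zeros. Each removal at least halves $\rho$, and clipping does not increase the norm. Therefore

$$\|u_l\|_2\le2^{-l},\qquad\|u_l\|_\infty\le K2^{-l/2}/\sqrt d .$$

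Let $Y_l$ be the image of $u_l$ under the remaining rounds up to round $r-1$. There are at least two of these rounds. By linearity, $x_{r-1}=g+z$ with $g=\sum_lY_l$. The removal time of $u_l$ is a stopping time, so the subsequent signs are uniform given the past.

Khintchine's inequality in the first of these sign matrices gives $[\langle v,Y_l\rangle]_p\le CK2^{-l/2}\sqrt{p/d}\,\|v\|_2$. Summing over $l$ proves (ii).

For (iii), let $\alpha_l=(1-2^{-1/2})2^{-l/2}$. These weights sum to 1, so $F(g)\le\sum_l\alpha_lF(Y_l/\alpha_l)$. Now apply Lemma 7.2 conditionally to each $u_l/\alpha_l$. This vector has Euclidean norm at most 4 and maximum norm at most $4K/\sqrt d$. □

### 7.2 The Last Round for $k\le\sqrt d$

For a unit vector $v$, apply (iii) with $p=k$ to $F(y)=\|(B^Tv)\circ y\|_2$. The supremum in (iii) is at most $4k^{-1/2}$. Also $K\sqrt{k/d}=K\theta k^{-1/2}=O(k^{-1/2})$. By (3.2), $[\sigma(g)]_k=O(k^{-1/2})$. Markov's inequality, (i) and Lemma 3.1 now give both JLPs.

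### 7.3 The Last Round for $k>\sqrt d$

Here $K$ is a global constant. Fix $2\le p\le k$, and write $y=x_{r-1}$, $D=D_r$ and $\kappa=\sqrt{p/k}$. Let $g^{(t)}$ hold the coordinates of $g$ of modulus above $t/\sqrt d$.

**Claim 7.1** *For $t\ge1$, $\big[\|BDg^{(t)}\|_2\big]_{2p}\le C(t^{-2}+t\kappa)$. Also $\big[\|BDg\|_2\big]_{2p}\le C$.*

*Proof* We have $\|g^{(t)}\|_2\le2\varphi_{t/2}(g)$. For $\|w\|_2\le4$,

$$E\varphi_{t/2}(HDw)^2\le(2\sqrt d/t)^6E\|HDw\|_8^8\le Ct^{-6}.$$

So (iii) gives $[\|g^{(t)}\|_2]_{2p}\le C(t^{-3}+\kappa)$.

Let $\gamma\in\mathbf R^k$ be an independent standard Gaussian vector, and let $h=B^T\gamma$. Then

$$\sqrt p\,\big[\|BDg^{(t)}\|_2\big]_{2p}\le C\big[\langle h,Dg^{(t)}\rangle\big]_{2p}.$$

Write $h=h'+h''$, where $h'$ is $h$ clipped to $[-t,t]^d$. By Khintchine's inequality in $D$, the contribution of $h'$ is at most $C\sqrt p\,t(t^{-3}+\kappa)$.

The coordinates of $h$ are standard Gaussians, so $E\|h''\|_2\le C\sqrt d\,t^{-2}$. Moreover, $\|h''\|_2$ is a $\sqrt{d/k}$-Lipschitz function of $\gamma$. Hence $[\|h''\|_2]_{2p}\le C\sqrt d\,(t^{-2}+\kappa)$. Deleting terms from a Rademacher sum does not increase its moments, so (ii) gives

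$$\big[\langle h'',Dg^{(t)}\rangle\big]_{2p}\le\big[\langle Dh'',g\rangle\big]_{2p}\le C\sqrt p\,(t^{-2}+\kappa).$$

This proves the first bound. The second follows from the same argument applied to $g$, with $t=1$ and $\|g\|_2\le2$. □

Let $\mathcal E$ be the event in (i), and let $D'$ be an independent copy of $D$. Put $\Gamma(u,u')=\langle BDu,BD'u'\rangle$. Since $B$ has unit columns, Theorem 3.2 gives

$$\big[\mathbf 1_{\mathcal E}(\|BDy\|_2^2-1)\big]_p\le4\big[\mathbf 1_{\mathcal E}\Gamma(y,y)\big]_p .$$

Let $J\ge0$ be the least integer with $4^J\kappa\ge1$. Define

$$y_{-1}=y,\qquad y_0=g,\qquad y_i=g^{(2^{i-1})}\quad(1\le i\le J+1),$$

and put $w_i=y_i-y_{i+1}$. Telescoping gives

$$\Gamma(y,y)=\sum_{i=-1}^J\big(\Gamma(w_i,y_i)+\Gamma(y_{i+1},w_i)\big)+\Gamma(y_{J+1},y_{J+1}).$$

On $\mathcal E$ we have $\sigma(w_i)\le C2^ik^{-1/2}$. For $w_{-1}=z$ this is (i). For $i\ge0$ it follows from $\|w_i\|_\infty\le2^i/\sqrt d$ and $\|B\|=\sqrt{d/k}$.

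By Claim 7.1, $[\mathbf 1_{\mathcal E}\|BDy_i\|_2]_{2p}\le C(4^{-i}+2^i\kappa)$. For $i=-1$ this also uses $[\mathbf 1_{\mathcal E}\|BDz\|_2]_{2p}\le C$, which follows from Theorem 3.1.

In each term of the sum, apply Khintchine's inequality to the signs multiplying $w_i$. In the last term, apply Cauchy–Schwarz. Since $1\le4^J\kappa\le4$, we obtain

$$\big[\mathbf 1_{\mathcal E}\Gamma(y,y)\big]_p\le C\kappa\sum_{i=-1}^J2^i(4^{-i}+2^i\kappa)+C(4^{-J}+2^J\kappa)^2\le C\kappa .$$

By Markov's inequality,

$$\Pr\Big[\,|\|A_rx\|_2^2-1|>C\sqrt{p/k}\,\Big]\le e^{-p}+3\cdot2^{-k}.$$

Take $p=ck\varepsilon^2$; the case $p<2$ is covered by the constant $c_1$. This gives the Euclidean JLP and completes the proof of Theorem 2.2. □

## 8 Future Work

- *Odd degree.* For odd $a$, Theorem 2.1 places the three-round threshold of the dual BCH code between $d^{2/5}$ and $O(d^{4/9})$. Our sharp example uses a subfield. Does the threshold depend on the factorization of $a$?
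- *Explicit codes.* By Corollary 5.1, an explicit code with $\lambda\le k^{1/2-\Omega(1)}$ would take three rounds beyond $d^{2/5}$.
- *Manhattan space.* Our lower bounds are Euclidean. The subfield example affects only $O(\sqrt k)$ output coordinates, so the dual BCH code may reach further in $\ell_1$.
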